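# Health Facility Location with Expert Advice: Tight Limits on What a District-Level Conversation Can Achieve

Claude

*Autonomous unpublished manuscript*

## Abstract

In recent work on health planning in Ethiopia, an LLM adviser divides a budget of $b$ facilities among $r$ districts, and a solver picks the sites. The solver may override a fraction $\alpha$ of the advice, which secures a fraction $1-e^{-\alpha}$ of the optimal population coverage. This guarantee makes no use of the feedback loop between the two parties. We determine what such a loop can add in the worst case.

Suppose first that the adviser's set of acceptable allocations is arbitrary. Then securing a fraction $\alpha+\varepsilon$ takes $2^{r^{\Omega(1/\log(1/\varepsilon))}}$ bits of conversation, and securing $\alpha+r^{-1/80}$ takes superpolynomially many. Both bounds hold even when an acceptable allocation is globally optimal. For polynomial-time parties whose conversation is polynomial in $r$, $b$ and the logarithm of the map size, $1-e^{-\alpha}$ is optimal unless $\mathrm{NP}\subseteq\mathrm{BPP}$. The hard maps are general coverage instances with many more sites than districts.

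Suppose instead that the adviser accepts the roundings of a convex set, and that $\alpha>0$. Then $O(\log r/(\alpha\varepsilon)^2)$ rounds add $e^{-\alpha}-e^{-1}$ times the coverage of the best allocation in that set, up to an $\varepsilon$ fraction of the optimum. This gain is optimal under the same complexity assumption.

**Keywords:** Health Facility Location, Human-AI Alignment, Communication Complexity, Maximum Coverage

## 1 Introduction

Ethiopia can afford to upgrade only some of its rural health posts each year. Choosing them takes two kinds of knowledge. Population and travel-time data show whom each site would serve. Experts know which divisions of the budget among districts are acceptable, often for reasons that no formula captures.

The LEG framework of Trabelsi, Xiong, Getnet, Verguet and Tambe [22] gives each kind of knowledge to a separate party. A large language model (LLM) reads the experts' advice and proposes district totals. A greedy solver turns the totals into sites and reports back. The solver may override about $\alpha b$ of the $b$ choices, and the result covers at least a fraction $1-e^{-\alpha\beta}$ of the optimum, where $\beta\le 1$ is a tolerance.

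That bound comes entirely from the overrides. It is the same after one iteration as after a thousand, and the same for excellent advice as for useless advice. Yet the loop exists to find an allocation that satisfies both parties. If the experts would accept some allocation with optimal coverage, can a district-level conversation find one that is nearly as good?

One might expect so. Coverage functions have small and accurate sketches [2], and for any given district totals a $(1-1/e)$-approximate choice of sites can be found efficiently [6]. We show that the answer is nevertheless no. For arbitrary preferences, no short conversation between efficient parties improves on the guarantee of LEG by any constant. For convex preferences a short conversation does help, and we find by exactly how much.

### 1.1 Process description

The solver holds the map, and the adviser holds the set of acceptable district allocations. They exchange messages of any kind, such as numbers, prices or text. The adviser then announces an acceptable allocation, and the solver selects sites with at most $\alpha b$ overrides. We count the bits exchanged. The lower bounds therefore do not depend on a prompt design or on any weakness of current language models.

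### 1.2 Contributions

▷ *An unconditional limit on conversation.* Overrides alone can secure a fraction $\alpha$ of the optimum. For arbitrary preferences, gaining a further constant takes stretched-exponentially many bits in $r$. Gaining $r^{-1/80}$ takes superpolynomially many (Theorem 1).

▷ *No district-level summary.* The best coverage attainable under given district totals has no polynomial-size sketch, even within a factor $r^{1/80}$ (Corollary 1).

▷ *Optimality of the LEG guarantee.* Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no short and efficient protocol for arbitrary preferences beats $1-e^{-\alpha}$ by a constant. This holds even when an acceptable allocation can serve the entire population (Theorem 2).

▷ *An optimal loop for convex preferences.* For fixed $\alpha>0$ and fixed accuracy, logarithmically many rounds attain a better guarantee, which efficient protocols cannot improve under the same assumption (Theorems 3 and 4).

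## 2 Related Works

### 2.1 Advice in algorithmic planning

LLMs have been used to turn verbal preferences into rewards for resource allocation [4, 23]. LEG [22] instead lets the model choose the allocation. Choo et al. [7] improve a single expert plan by completing parts of it greedily, and their guarantee grows with the quality of that plan. In our setting the adviser would accept many plans, and the difficulty is to discover which one suits the map.

### 2.2 Sketching set functions

Balcan and Harvey [3] built matroids in which superpolynomially many sets can independently be given high or low rank. Their construction would yield a bound like Theorem 1 for general submodular objectives, and we follow the same high-or-low template. It cannot be realized by coverage functions, which have $(1+\varepsilon)$-sketches of size polynomial in the number of sites [2, 8]. We show that the template reappears for coverage once the choice of sites within districts is optimized out.

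Lower bounds for composable coresets [13] concern parts of an instance that are summarized separately. Our solver sees the whole map and may send any message.

### 2.3 Communication and hardness in allocation

Exponential communication bounds are classical in combinatorial auctions [9, 17]. There the objective is split among the parties, and constant-factor approximation remains cheap for complement-free bidders. Here one party holds the entire objective, and every constant factor is expensive.

Theorem 2 combines an informational obstacle with Feige's hardness of maximum coverage [11]. Kapralov, Post and Vondrák [15] used a combination of this kind for online welfare maximization.

## 3 Settings and Problem Formulation

### 3.1 Settings

The candidate cells form a set $V=T_1\uplus\dots\uplus T_r$, where $T_i$ is district $i$. Each demand point $p$ has a weight $w_p\ge0$, and each cell $v$ has a *catchment* $C_v$ of demand points. We call these data the *map* and write $\sigma$ for its encoding size. Every district has at least $b$ cells, which can be arranged by adding cells with empty catchments.

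**Coverage function.** For $S\subseteq V$, let
$$f(S)=w\Big(\bigcup_{v\in S}C_v\Big),\qquad h_i(S)=|S\cap T_i|.$$
An *allocation* is a vector $d\in\mathbb N^r$ with sum $b$. We write
$$F(d)=\max\{f(S):h(S)\le d\},\qquad \mathrm{OPT}=\max_{|S|\le b}f(S).$$

**Acceptable allocations.** The adviser holds a nonempty set $\mathcal A$ of allocations. Given an alignment function $g$ as in [22], one may take $\mathcal A$ to be the allocations whose score reaches a chosen level. The best acceptable coverage is $F^*=\max_{d\in\mathcal A}F(d)$.

### 3.2 Problem formulation

**The conversation problem.** In an *$\alpha$-protocol*, the solver knows the map and the adviser knows $\mathcal A$. Both know $r$ and $b$, and they share random bits. They exchange messages, the last of which announces some $d\in\mathcal A$. The solver then outputs $S$ with
$$|S|\le b,\qquad \sum_{i=1}^r\max\{h_i(S)-d_i,\,0\}\le\alpha b. \tag{1}$$

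The *length* of a protocol is the worst-case number of bits exchanged. A protocol is *short* if its length is at most $(rb\log\sigma)^a$ for a constant $a$. It is *efficient* if both parties run in time polynomial in the total input size when $\mathcal A$ is given as a list.

Short protocols can pass district statistics, coverage differences and names of selected cells for polynomially many rounds. They include LEG, up to the rounding of $\alpha b$.

**Remark 1 (Baselines).** Let $\alpha b$ be an integer, and let the adviser announce any acceptable allocation. The best $\alpha b$ cells cover at least $\alpha\,\mathrm{OPT}$. The first $\alpha b$ greedy cells cover at least $(1-e^{-\alpha})\mathrm{OPT}$ [16]. With no limit on length, the adviser can send all of $\mathcal A$, and an efficient solver obtains $(1-1/e)F^*$ with no overrides [6].

## 4 Arbitrary Preferences

### 4.1 Construction overview

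We build a large family of allocations, each of which can independently be made good or bad. The construction has four steps.

**Step 1: People as rankings.** Districts are the $j$-element subsets of $[n]$, and demand points are the rankings of $[n]$. Each set $Z\subset[n]$ of size $n/2$ defines an allocation, with one facility in every district $u\subseteq Z$.

**Step 2: Dedicated cells.** To make $Z$ good, we add a cell to each district $u\subseteq Z$. It serves the rankings whose top $j$ members of $Z$ form $u$, as in min-wise hashing [5]. These cells partition the population.

**Step 3: Borrowed cells crowd together.** If the cells of $Z$ are absent, its districts must use cells dedicated to other sets $Z'$. Such a cell mostly serves people whose top $j$ entries lie in $Z$ unusually often. This is one small group of people, the same for every $Z'$. Hence no combination of borrowed cells covers much.

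**Step 4: Hiding the agreement.** The map makes some allocations good, and the adviser accepts some allocations. Exactly one allocation is both. Finding it is as hard as set disjointness.

### 4.2 Theoretical guarantee

The first theorem places no restriction on computation.

**Theorem 1.** *There is an absolute constant $c>0$ such that the following holds for every $\alpha\in[0,1]$. Consider the instances with $r$ districts, $b\le r$, $\log\sigma\le r$ and $F^*=\mathrm{OPT}$. Suppose that on all of them an $\alpha$-protocol of length $\Lambda$ satisfies*
$$\mathbb E f(S)\ge(\alpha+\varepsilon)\,\mathrm{OPT}.$$

*(a) For each fixed $\varepsilon\in(0,1/2]$ and infinitely many $r$, we have $\Lambda\ge 2^{r^{c/\log(1/\varepsilon)}}$.*

*(b) For $\varepsilon=r^{-1/80}$ and infinitely many $r$, we have $\Lambda\ge r^{c\log\log r}$.*

Part (a) uses the rankings above. Part (b) uses a second construction, based on perfect matchings. Both also rule out district-level summaries of the map.

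**Corollary 1.** *Suppose every map with $r$ districts has a summary from which one can compute, for all allocations $d$ with $b\le r$, a number between $F(d)/\kappa$ and $F(d)$. For fixed $\kappa\ge2$ and infinitely many $r$, some summary has $2^{r^{\Omega(1/\log\kappa)}}$ bits. For $\kappa=r^{1/80}$ and infinitely many $r$, some summary has $r^{\Omega(\log\log r)}$ bits.*

For efficient protocols, the threshold falls from $\alpha$ to the guarantee of LEG with $\beta=1$.

**Theorem 2.** *Fix a rational $\alpha\in[0,1]$ and $\varepsilon>0$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no short and efficient $\alpha$-protocol satisfies*
$$\mathbb E f(S)\ge(1-e^{-\alpha}+\varepsilon)\,\mathrm{OPT}$$
*on all instances in which an acceptable allocation can cover the entire population.*

By Remark 1, the thresholds $\alpha$ and $1-e^{-\alpha}$ are both attained. The proofs are in Appendices A and B.

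**An example.** Take $n=6$, $j=2$, $Z=\{1,2,3\}$ and $Z'=\{1,2,4\}$. In the whole population, a top-two entry lies outside $Z$ with probability $1/2$. Now consider the cell of district $\{1,2\}$ dedicated to $Z'$. Everyone it serves ranks 1 and 2 above 4, so 4 is never in their top two. Their top-two entries lie outside $Z$ with probability only $1/3$. For large $j$, this bias separates the users of borrowed cells from almost everyone else.

**Remark 2 (The $\alpha$–$\beta$ problem).** The problem posed in [22] seeks high alignment subject to $f(S)\ge\rho\,\mathrm{OPT}$, where $\rho=1-e^{-\alpha\beta}$. Fix $\rho,\varepsilon>0$. No short conversation can always meet this constraint while attaining, in expectation, an $\varepsilon$ fraction of the best feasible alignment. To see this, let $g$ be the indicator of $\mathcal A$ and let the solver send $h(S)$. The adviser announces $h(S)$ if it is acceptable. Otherwise she announces any acceptable allocation, and the solver discards $S$. This is a short $0$-protocol with expected coverage at least $\rho\varepsilon\,\mathrm{OPT}$ whenever $F^*=\mathrm{OPT}$, contradicting Theorem 1.

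**Remark 3 (Scope).** The hard maps are general set systems, and we do not claim that they arise from planar terrain. They have superpolynomially many cells per district. This is necessary, since otherwise the solver could send a sketch of $f$ itself [2]. For fixed $\varepsilon$, our bound is linear in the number of cells per district. In this sense the conversation cannot stay at the district level.

## 5 Proposed Method for Convex Preferences

Now let the adviser hold a nonempty compact convex set $K\subseteq\{z\in\mathbb R^r_{\ge0}:\sum_i z_i=b\}$. She accepts the *roundings* of its points, meaning the allocations $d$ with $d_i\in\{\lfloor z_i\rfloor,\lceil z_i\rceil\}$ for some $z\in K$. Let $F_K$ be the largest value of $F$ at an integer point of $K$, or $0$ if there is none.

### 5.1 Algorithm overview

The method combines known tools: the concave relaxation of coverage from [10], entropy-regularized online learning [20], and randomized pipage rounding [1, 21]. The overrides keep the solver's feedback bounded, which is why few rounds suffice.

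For $x\in\mathbb R^V_{\ge0}$, define
$$x(p)=\sum_{v:\,p\in C_v}x_v,\qquad \Phi(x)=\sum_p w_p\big(1-e^{-x(p)}\big).$$
Let $G$ be the coverage of $b$ greedy cells, so that $\mathrm{OPT}/2\le G\le \mathrm{OPT}$. Put $R=24/(\alpha\varepsilon)$ and $J=\lceil R^2\ln r\rceil$.

**Step 1: Proposal.** In round $t$, the adviser has score vectors $s^1,\dots,s^{t-1}$. With $H$ denoting entropy, she computes
$$z^t=\arg\max_{z\in K}\Big\{\frac1R\sqrt{\frac{\ln r}{J}}\sum_{t'<t}\langle s^{t'},z/b\rangle+H(z/b)\Big\}. \tag{2}$$
She sends $\tilde z$, obtained by rounding each coordinate of $z^t$ down to a multiple of $\varepsilon/(8r)$.

**Step 2: Fractional siting.** The solver considers vectors $x=x'+x''$ with $x',x''\ge0$. The part $x'$ has mass $(1-\alpha)\tilde z_i$ in each district $i$, and $x''$ has total mass $\alpha b$. Write $\lambda_i=\max_{v\in T_i}\partial_v\Phi(x)$. The solver finds such an $x$ with
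$$(1-\alpha)\langle\lambda,\tilde z\rangle+\alpha b\|\lambda\|_\infty\le\langle\nabla\Phi(x),x\rangle+\varepsilon G/8. \tag{3}$$

**Step 3: Feedback.** The solver returns one score per district, $s^t_i=\lfloor 8b\lambda_i/(\varepsilon G)\rfloor$.

**Step 4: Rounding.** After the last round, the best fractional solution is rounded by the procedure Pipage of Lemma 7.

> **Algorithm 1: Conversation by District Scores**
>
> 1. **For** $t=1,\dots,J$, perform Steps 1–3.
> 2. The solver names the round $t$ whose $x=x'+x''$ has the largest $\Phi(x)$.
> 3. The adviser announces $d=\mathrm{Pipage}(z^t)$.
> 4. The solver creates $d_i$ slots in district $i$. It gives every slot the value $1-\alpha$ and applies Pipage, which keeps $(1-\alpha)b$ slots.
> 5. It fills each kept slot independently with a cell of that district, drawn in proportion to $x'$ (arbitrarily if $x'$ vanishes there).
> 6. It draws $\alpha b$ more cells independently in proportion to $x''$.
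> 7. **Return** the set $S$ of drawn cells.

### 5.2 Theoretical guarantee

**Theorem 3.** *Let $r\ge2$, $\varepsilon\in(0,1)$ and $\alpha\in(0,1]$, with $\alpha b$ an integer. Algorithm 1 uses $O(\log r/(\alpha\varepsilon)^2)$ rounds of $O(r\log(rb/\varepsilon))$ bits each. The solver performs polynomially many arithmetic operations and exponentiations, and the adviser solves one concave maximization over $K$ per round. The allocation $d$ is a rounding of a point of $K$, the set $S$ satisfies (1), and*
$$\mathbb E f(S)\ge(1-e^{-\alpha})\,\mathrm{OPT}+(e^{-\alpha}-e^{-1})\,F_K-\varepsilon\,\mathrm{OPT}.$$
*If $K$ is defined by integer lower and upper bounds on the totals of a laminar family of zones, the rounding can be chosen so that $d\in K$.*

If $K$ contains an optimal allocation, the guarantee is $1-1/e-\varepsilon$ for every positive $\alpha$. The formula is tight for every quality of advice.

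**Theorem 4.** *Fix rationals $\alpha,\eta\in[0,1]$ and $\varepsilon>0$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no efficient $\alpha$-protocol of any length satisfies*
$$\mathbb E f(S)\ge(1-e^{-\alpha})\,\mathrm{OPT}+(e^{-\alpha}-e^{-1})\,F_K+\varepsilon\,\mathrm{OPT}$$
*on all instances where $K$ is a single allocation and $F_K=\eta\,\mathrm{OPT}$.*

Both proofs are in Appendix C.

### 5.3 Supporting contradictory advice

When experts disagree, the adviser may hold a union of $L$ convex sets. The parties can run line 1 of Algorithm 1 on each set and round the best result. This gives the guarantee of Theorem 3 for the best set, at $L$ times the length.

For fixed $\alpha<1-1/e$ and small $\varepsilon$, the linear dependence on $L$ is necessary. Lemmas 2 and 3 with $N=4L-1$ give an $\Omega(L)$ lower bound for unions of $L$ single allocations. This holds for $L$ up to $2^{r^{c'}}$, where $c'>0$ depends on $\alpha$.

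### 5.4 Summary of findings

The table gives the best worst-case coverage of short protocols, up to $\varepsilon\,\mathrm{OPT}$. Optimality in the last two rows assumes $\mathrm{NP}\not\subseteq\mathrm{BPP}$.

| Preferences | Computation | Best guarantee |
|---|---|---|
| Arbitrary, even with $F^*=\mathrm{OPT}$ | Unrestricted | $\alpha\,\mathrm{OPT}$ |
| Arbitrary, even with $F^*=\mathrm{OPT}$ | Efficient | $(1-e^{-\alpha})\mathrm{OPT}$ |
| Convex, with $\alpha>0$ | Efficient, given a solver for (2) | $(1-e^{-\alpha})\mathrm{OPT}+(e^{-\alpha}-e^{-1})F_K$ |

## 6 Conclusions

Better prompts, richer district statistics and polynomially many more iterations cannot raise the worst-case guarantee of LEG for efficient parties, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. A stronger guarantee needs an assumption about the map or about the advice. Convexity of the advice is one such assumption, and under it logarithmically many rounds attain the optimal trade-off. We do not know the best exponents in Theorem 1, or whether the number of rounds in Theorem 3 must grow with $r$.

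## A Proofs of Theorem 1 and Corollary 1

We first define the object that the lower bound needs and show that it forces long conversations. We then construct it in two ways.

**Definition 1.** An *$(N,\gamma)$-decoy system*, with $\gamma<1$, consists of sets $D_1,\dots,D_N$ of $b$ districts each, and a cell $v_{u,\theta}$ in district $u$ for every $\theta\in[N]$ and $u\in D_\theta$. It must satisfy two conditions.

1. Every catchment has weight $1/b$. For fixed $\theta$, the catchments of the cells $v_{u,\theta}$ are disjoint.
2. Fix $\theta$, and choose at most one cell $v_{u,\theta_u}$ in each district $u\in D_\theta$, always with $\theta_u\ne\theta$. Then the chosen cells cover weight at most $\gamma$.

Let $d^\theta$ be the indicator vector of $D_\theta$. These vectors are distinct because $\gamma<1$. Deleting indices preserves both conditions, so we may assume that $N=4\ell-1$ for an integer $\ell$.

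For $X,Y\subseteq[N]$, the *map of $X$* contains the cells $v_{u,\theta}$ with $\theta\in X$, padded with empty cells. The *adviser of $Y$* accepts $\{d^\theta:\theta\in Y\}$. In the map of $X$, we have $\mathrm{OPT}\le1$ and
$$F(d^\theta)=1\ \text{ for }\theta\in X,\qquad F(d^\theta)\le\gamma\ \text{ for }\theta\notin X. \tag{4}$$

A *planted pair* is a uniformly random pair $(X,Y)$ of $\ell$-subsets of $[N]$ with $|X\cap Y|=1$.

**Lemma 1.** *There is an absolute constant $C$ with the following property. Suppose two parties hold the two sets of a planted pair, exchange at most $\Lambda$ bits, and agree on an index. This index is the common element with probability at most $C(\Lambda+2)/N$.*

*Proof.* We use Razborov's theorem [19]: for $\ell$-subsets of $[4\ell-1]$, distinguishing $|X\cap Y|=0$ from $|X\cap Y|=1$ with error at most $1/3$ takes $\Omega(\ell)$ bits, even with shared randomness.

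Let the success probability be $\delta>0$. Given an input to Razborov's problem, the parties apply a shared random permutation of $[N]$ and run the protocol for at most $\Lambda$ bits. They use two more bits to check whether the resulting index lies in both sets.

A disjoint input never passes this check. An intersecting input becomes a planted pair and passes with probability $\delta$. Repeating $\lceil2/\delta\rceil\le3/\delta$ times gives error at most $e^{-2}$. Hence $3(\Lambda+2)/\delta=\Omega(N)$. ∎

**Lemma 2.** *Given an $(N,\gamma)$-decoy system, run an $\alpha$-protocol of length $\Lambda$ on the map of $X$ and the adviser of $Y$, for a planted pair $(X,Y)$. Then $F^*=\mathrm{OPT}=1$, and*
$$\mathbb E f(S)\le\alpha+\gamma+C(\Lambda+2)/N.$$

*Proof.* The first claim follows from (4). Let $d^\theta$ be the announced allocation. Since $\theta\in Y$, Lemma 1 bounds the probability that $\theta\in X$, and in that case $f(S)\le1$.

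Otherwise, use (1) to split $S=S'\cup S''$ with $h(S')\le d^\theta$ and $|S''|\le\alpha b$. Then $f(S')\le\gamma$ by (4), and $f(S'')\le\alpha$ by condition 1. ∎

The first construction uses Hoeffding's bound for sampling without replacement [12]. In $m$ draws, the fraction of successes exceeds its mean by at least $t$ with probability at most $e^{-2t^2m}$. The same bound holds for falling below the mean.

**Lemma 3 (Rankings).** *Let $n$ be even and $50\le j\le n/2$. There is a decoy system with*
$$r=\binom nj,\qquad b=\binom{n/2}{j},\qquad N\ge e^{n/36},\qquad \gamma=2e^{-j/72},$$
*whose total population has weight $1$. Moreover, each index $\theta$ has a set $B_\theta$ of weight at most $e^{-j/72}$ with the following property. Every cell $v_{u,\theta'}$ with $u\in D_\theta$ and $\theta'\ne\theta$ has at most a fraction $e^{-j/72}$ of its catchment outside $B_\theta$.*

*Proof.* **The indices.** Fix $Z\subset[n]$ of size $n/2$. A random $Z'$ of the same size has $|Z\cap Z'|>n/3$ with probability at most $e^{-2(1/6)^2(n/2)}=e^{-n/36}$. Greedy selection therefore gives a family $\mathcal Z$ of at least $e^{n/36}$ such sets, with pairwise intersections of size at most $n/3$. These sets are the indices.

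**The cells.** Districts are the $j$-subsets of $[n]$, and $D_Z$ consists of the $j$-subsets of $Z$. Demand points are the permutations $\pi$ of $[n]$, each of weight $1/n!$. The cell $v_{u,Z}$ covers $\pi$ when the first $j$ members of $Z$ in $\pi$ form the set $u$. For fixed $Z$, these catchments partition the permutations into $b$ equal parts. This proves condition 1.

**The small set.** Let $\xi_Z(\pi)$ count the first $j$ entries of $\pi$ that lie outside $Z$. Define
$$B_Z=\{\pi:\xi_Z(\pi)\le5j/12\}.$$
For uniform $\pi$, the count $\xi_Z$ is hypergeometric with mean $j/2$. Thus $w(B_Z)\le e^{-2j/144}=e^{-j/72}$.

Now let $Z'\in\mathcal Z\setminus\{Z\}$ and $u\subseteq Z\cap Z'$, and draw $\pi$ uniformly from the catchment of $v_{u,Z'}$. Any member of $Z'$ among the first $j$ entries is one of the first $j$ members of $Z'$. It therefore belongs to $u$, and so to $Z$. Consequently, $\xi_Z(\pi)$ equals the number of the first $j$ entries that lie outside $Z\cup Z'$.

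This last count depends only on the positions of the elements outside $Z'$. Membership in the catchment depends only on the relative order of the elements of $Z'$. In a uniform permutation these two are independent. So the count is still hypergeometric, with success fraction
$$\frac{n-|Z\cup Z'|}{n}=\frac{|Z\cap Z'|}{n}\le\frac13.$$
It exceeds $5j/12$ with probability at most $e^{-j/72}$, which is the claimed property of $B_Z$.

Finally, any $b$ such cells cover weight at most $w(B_Z)+b\cdot e^{-j/72}/b\le\gamma$. This proves condition 2. ∎

The second construction has fewer indices but a polynomial gap. It uses the cycle structure of a union of two perfect matchings, which is familiar in communication complexity from [18].

**Lemma 4 (Matchings).** *For every sufficiently large $m$, there is a decoy system with*
$$r=2^{24m},\qquad b=2^{12m},\qquad N\ge m^{m/20}(3e)^{-m},\qquad\gamma=2^{-0.305m}.$$

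*Proof.* **The indices.** For perfect matchings $\theta,\theta'$ of $[2m]$, let $\mathrm{cyc}(\theta,\theta')$ be the number of components of their union. Fix $\theta$ and expose a uniformly random $\theta'$ one pair at a time. When $i$ pairs remain, exactly one of the $2i-1$ possible partners of the next vertex closes a cycle. Hence
$$\mathbb E\big[m^{\mathrm{cyc}(\theta,\theta')}\big]=\prod_{i=1}^m\frac{m+2i-2}{2i-1}\le\frac{(3m)^m}{m!}\le(3e)^m.$$
By Markov's inequality, $\mathrm{cyc}(\theta,\theta')>m/20$ has probability at most $(3e)^m m^{-m/20}$. Greedy selection gives the required number of matchings, with $\mathrm{cyc}\le m/20$ for every two of them.

**The cells.** Put $q=2^{12}$ and $\mu=q^{-1/4}=1/8$. Districts are the words $u\in[q]^{2m}$. The set $D_\theta$ consists of the $b=q^m$ words that are constant on each pair of $\theta$.

Demand points are the pairs $(I,y)$ with $I\subset[2m]$, $|I|=m$ and $y\in[q]^I$. Each has weight $1/(b2^m)$. Call $I$ a *transversal* of $\theta$ if it contains exactly one element of every pair of $\theta$. The cell $v_{u,\theta}$ covers the points $(I,u|_I)$ for the $2^m$ transversals $I$ of $\theta$. A word of $D_\theta$ is determined by its restriction to a transversal, so condition 1 holds.

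**Borrowed cells.** Fix $\theta$ and a choice of cells $v_{u,\theta_u}$ as in condition 2. For $I\subseteq[2m]$, call a pair of $\theta$ *unsplit* if $I$ contains both or neither of its elements. Let $t(I)$ be the number of unsplit pairs. Summing pair by pair gives
$$\sum_{I\subseteq[2m]}\mu^{t(I)}=(2+2\mu)^m. \tag{5}$$

A transversal of another index $\theta'$ splits every pair of $\theta'$. It is therefore determined by its set of unsplit pairs of $\theta$, together with one bit for each component of $\theta\cup\theta'$. Hence
$$\sum_{I\text{ transversal of }\theta'}\mu^{t(I)}\le2^{m/20}(1+\mu)^m. \tag{6}$$

If $|I|=m$, then $I$ contains as many whole pairs of $\theta$ as it misses. So it meets exactly $m-t(I)/2$ pairs, and the words of $D_\theta$ have only $q^{m-t(I)/2}=b\mu^{2t(I)}$ restrictions to $I$.

Let $n_I$ count the chosen cells for which $I$ is a transversal of $\theta_u$. By Cauchy–Schwarz, (5) and (6), the number of covered points is at most
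$$\begin{aligned}
\sum_{|I|=m}\min\{b\mu^{2t(I)},n_I\}
&\le\sum_{|I|=m}\sqrt{b\mu^{t(I)}}\,\sqrt{n_I\mu^{t(I)}}\\
&\le\sqrt{b(2+2\mu)^m}\,\sqrt{b\,2^{m/20}(1+\mu)^m}\\
&=b\,2^m\,(9/8)^m\,2^{-19m/40}.
\end{aligned}$$
Since $\log_2(9/8)<0.17$ and $19/40=0.475$, the covered weight is at most $2^{-0.305m}$. ∎

*Proof of Theorem 1.* (a) Apply Lemma 3 with $j=\lceil72\ln(4/\varepsilon)\rceil$ and large even $n$. Then $\gamma\le\varepsilon/2$, $b\le r$ and $\log\sigma=O(n\log n)\le r$. Lemma 2 gives $\Lambda+2\ge\varepsilon N/(2C)$. Since $r\le n^j$, for large $n$ we obtain
$$\Lambda\ge2^{\sqrt n}\ge2^{r^{1/(2j)}}.$$
This is the claim, because $j=O(\log(1/\varepsilon))$.

(b) Apply Lemma 4 with large $m$. Then $b\le r$, $\log\sigma=O(m\log m)\le r$ and $r^{-1/80}=2^{-0.3m}$. Lemma 2 gives
$$\Lambda+2\ge\frac NC\big(2^{-0.3m}-2^{-0.305m}\big)=2^{\Omega(m\log m)}=r^{\Omega(\log\log r)}.\qquad∎$$

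*Proof of Corollary 1.* Suppose $\gamma<1/\kappa$. By (4), the maps of the $2^N$ sets $X\subseteq[N]$ need distinct summaries, so some summary has at least $N-1$ bits. For fixed $\kappa$, use Lemma 3 with $j=\lceil72\ln(4\kappa)\rceil$. For $\kappa=r^{1/80}$, use Lemma 4. ∎

## B Proof of Theorem 2

We use Feige's theorem [11] in the following form.

**Fact 1.** *Fix $\delta>0$. Given a set $\Omega$, an integer $k$ and a family $\mathcal E$ of subsets of size $|\Omega|/k$, it is NP-hard to distinguish two cases.*

- *YES: some $k$ members of $\mathcal E$ partition $\Omega$.*
- *NO: for every $t\ge0$, any $t$ members cover at most a fraction $1-e^{-t/k}+\delta$ of $\Omega$.*

The statement in [15, Section 2] has $(1-1/k)^t$ in place of $e^{-t/k}$, and allows $t$ up to any constant multiple of $k$. Our form follows because bounded $k$ can be handled by enumeration, and the bound is trivial for $t\ge k\ln(1/\delta)$. Taking disjoint copies preserves the NO case by concavity, so we may also assume that $\alpha k$ is an integer.

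Put $\delta=\varepsilon/8$, where we may assume $\varepsilon\le1$. Fix $j\ge50$ with $2e^{-j/72}\le\delta$. We form the product of an instance of Fact 1 with the system of Lemma 3.

Demand points are the pairs $(\pi,\omega)$ with $\omega\in\Omega$, with uniform weights of total $1$. For $Z\in\mathcal Z$, $u\in D_Z$ and $E\in\mathcal E$, district $u$ has a potential cell $(u,Z,E)$ with catchment $C_{v_{u,Z}}\times E$. The map of $X\subseteq\mathcal Z$ contains the cells with $Z\in X$. The adviser of $Y$ accepts the allocations $k\,d^Z$ with $Z\in Y$. With $b_0=\binom{n/2}{j}$, the budget is $b=kb_0$, and each of these cells has weight $1/b$.

**Lemma 5.** *The map of $X$ has the following properties.*

1. *In the YES case, if $Z\in X$, then the allocation $k\,d^Z$ can cover every demand point.*
2. *If $Z\in\mathcal Z\setminus X$ and $h(S')\le k\,d^Z$, then $f(S')\le\delta$.*
3. *In the NO case, if $|S''|\le\alpha b$, then $f(S'')\le1-e^{-\alpha}+\delta$.*

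*Proof.* For part 1, take the cells $(u,Z,E)$ with $u\in D_Z$ and $E$ in the partition.

For part 2, Lemma 3 shows that each cell of $S'$ has weight at most $e^{-j/72}/b$ outside $B_Z\times\Omega$. That set has weight at most $e^{-j/72}$, so $f(S')\le2e^{-j/72}$.

For part 3, let $t(\pi)$ count the cells $(u,Z,E)\in S''$ with $\pi\in C_{v_{u,Z}}$. Its average over $\pi$ is at most $|S''|/b_0\le\alpha k$. By the NO property and Jensen's inequality,
$$f(S'')\le\mathbb E_\pi\big[1-e^{-t(\pi)/k}\big]+\delta\le1-e^{-\alpha}+\delta.\qquad∎$$

*Proof of Theorem 2.* Suppose the protocol exists, with length at most $(rb\log\sigma)^a$ for an integer $a$. We decide an instance of Fact 1 of size $M$ in randomized polynomial time.

**Parameters.** Let $n$ be the least even integer with $e^{n/36}\ge M^{a+1}+3$. Keep $N\equiv3\pmod4$ members of $\mathcal Z$, where $M^{a+1}\le N\le M^{a+1}+3$. Since $n=O(\log M)$, this family can be built in polynomial time, and there are polynomially many potential cells. Moreover, $r$ and $b_0$ are polylogarithmic in $M$, and $b\le Mb_0$.

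**Sampling the population.** There are too many permutations to list, so we draw independent uniform demand points. Let $\hat f$ be the fraction of this sample that is covered. By Hoeffding's inequality and a union bound, $O(b\log M)$ points suffice for the following to hold with probability at least $1-\delta$: every set of at most $b$ potential cells has $|\hat f-f|\le\delta$. So any random set $Q$ of at most $b$ cells, even one that depends on the sample, satisfies
$$\mathbb E\,|\hat f(Q)-f(Q)|\le2\delta. \tag{7}$$
The sampled maps have polynomial size. On them the protocol has length at most $M^a\,\mathrm{polylog}\,M=o(N)$.

**The test.** Draw a planted pair $(X,Y)$ independently of the sample. Simulate both parties, within their time and length bounds, on the sampled map of $X$ and the adviser of $Y$. Split the output as $S=S'\cup S''$, where $h(S')\le d$ and $|S''|\le\alpha b$. If the simulation gives no valid output, set $S''=\emptyset$. Record $\hat f(S'')$.

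**NO case.** Lemma 5(3) and (7) give
$$\mathbb E\hat f(S'')\le1-e^{-\alpha}+3\delta.$$

**YES case.** By Lemma 5(1), an acceptable allocation covers the whole sample. The assumed guarantee therefore gives $\mathbb E\hat f(S)\ge1-e^{-\alpha}+8\delta$.

For a fixed instance of Fact 1, the simulation is a protocol on planted pairs, with the sample as shared randomness. By Lemma 1, for large $M$ it announces the common index with probability at most $\delta$. Lemma 5(2) then gives $\mathbb Ef(S')\le2\delta$, so $\mathbb E\hat f(S')\le4\delta$ by (7). By subadditivity,
$$\mathbb E\hat f(S'')\ge1-e^{-\alpha}+4\delta.$$

The two cases differ by the constant $\delta$ in the mean of a $[0,1]$-valued statistic. Independent repetitions of the test distinguish them, so $\mathrm{NP}\subseteq\mathrm{BPP}$. ∎

## C Proofs of Theorems 3 and 4

We first show that some round produces a good fractional solution. We then show that rounding loses nothing in expectation.

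**Lemma 6.** *In some round of Algorithm 1,*
$$\Phi(x)\ge(1-e^{-\alpha})\,\mathrm{OPT}+(e^{-\alpha}-e^{-1})F_K-\varepsilon\,\mathrm{OPT}.$$

*Proof.* **A comparison point.** Choose $d^*\in K$ and $S^*$ with $h(S^*)\le d^*$ and $f(S^*)=F_K$. If $K$ has no integer point, take $S^*=\emptyset$. Let $O$ be an optimal set of at most $b$ cells, and put $x^*=(1-\alpha)\mathbf 1_{S^*}+\alpha\mathbf 1_O$.

The quantity $1-e^{-x^*(p)}$ is at least $1-e^{-1}$ if both sets cover $p$. It is at least $1-e^{-\alpha}$ if $O$ covers $p$, and at least $1-e^{\alpha-1}\ge e^{-\alpha}-e^{-1}$ if $S^*$ does. Summing over $p$ gives
$$\Phi(x^*)\ge(1-e^{-\alpha})\,\mathrm{OPT}+(e^{-\alpha}-e^{-1})F_K. \tag{8}$$

**The scores are bounded.** The vector $x$ of any round has mass at most $b$. Make $b$ independent draws, each selecting cell $v$ with probability $x_v/b$. They cover $p$ with probability at least $1-e^{-x(p)}$, so $\Phi(x)\le\mathrm{OPT}$.

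Since $ye^{-y}\le1-e^{-y}$ for $y\ge0$, we also have $\langle\nabla\Phi(x),x\rangle\le\Phi(x)$. Condition (3) now gives
$$\alpha b\|\lambda\|_\infty\le\mathrm{OPT}+\varepsilon G/8\le3G.$$
Therefore $s^t\in[0,R]^r$.

**One round.** By the definition of $\lambda$,
$$\langle\nabla\Phi(x),x^*\rangle\le(1-\alpha)\langle\lambda,d^*\rangle+\alpha b\|\lambda\|_\infty.$$
Combining this with (3) and the concavity of $\Phi$, we obtain
$$\Phi(x^*)-\Phi(x)\le\langle\nabla\Phi(x),x^*-x\rangle\le\frac{\varepsilon G}{8}+(1-\alpha)\langle\lambda,d^*-\tilde z\rangle. \tag{9}$$

We have $\|\lambda\|_\infty\le\max_v f(\{v\})\le G$ and $\|z^t-\tilde z\|_1\le\varepsilon/8$. Also, $0\le\lambda_i-\frac{\varepsilon G}{8b}s^t_i\le\frac{\varepsilon G}{8b}$ for every $i$. It follows that
$$\langle\lambda,d^*-\tilde z\rangle\le\frac{\varepsilon G}{8}\Big(2+\big\langle s^t,(d^*-z^t)/b\big\rangle\Big). \tag{10}$$

**Averaging.** Rule (2) is follow-the-regularized-leader on the convex set $K/b$, with step size $\nu=R^{-1}\sqrt{\ln r/J}$. Entropy is $1$-strongly concave in the $\ell_1$ norm and has range at most $\ln r$. For gain vectors in $[0,R]^r$, the standard regret bound [20, Theorem 2.11] states that
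$$\sum_{t=1}^J\big\langle s^t,(d^*-z^t)/b\big\rangle\le\frac{\ln r}{\nu}+\nu JR^2=2R\sqrt{J\ln r}\le2J.$$
Some summand is therefore at most $2$. In that round, (9) and (10) give $\Phi(x)\ge\Phi(x^*)-5\varepsilon G/8$. Together with (8), this proves the lemma. ∎

For $q\in[0,1]$, let $\phi_q$ be the piecewise linear interpolation of $n\mapsto(1-q)^n$ on the nonnegative integers. It is nonnegative and nonincreasing. It satisfies $\phi_q(y)=1-qy$ on $[0,1]$, and $\phi_q(y)\le e^{-qy}$ for all $y\ge0$. The next lemma is a standard property of pipage rounding [1, 21], and we include its short proof.

**Lemma 7.** *Let $y\ge0$ have an integer sum. There is a randomized procedure Pipage that rounds each coordinate up or down and preserves the sum. For all $q_i\in[0,1]$, its output $D$ satisfies*
$$\mathbb E\prod_i(1-q_i)^{D_i}\le\prod_i\phi_{q_i}(y_i).$$
*It can also be made to round the total of every set in a given laminar family up or down.*

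*Proof.* While fractional coordinates remain, there are at least two, say $i$ and $i'$. Move along $\pm(\mathbf e_i-\mathbf e_{i'})$ until one of them becomes an integer, choosing the sign at random so that the move has mean zero.

On this segment, $\phi_{q_i}\phi_{q_{i'}}$ is the product of a nonincreasing and a nondecreasing affine function, so it is concave. The other factors are nonnegative constants. By Jensen's inequality, the expected product does not increase.

For a laminar family, process the sets from smallest to largest. Pair coordinates inside each set until at most one of them is fractional. The set's total is unchanged up to that point. Afterwards only that one coordinate of the set can move, to its floor or its ceiling. ∎

*Proof of Theorem 3.* Lemma 7 gives the claims about $d$. The cells of line 5 respect $d$, and line 6 adds at most $\alpha b$ cells. So (1) holds.

Fix a demand point $p$. Let $q_i$ be the probability that a draw in line 5 from district $i$ covers $p$. Then $x'(p)=(1-\alpha)\sum_i\tilde z_iq_i$. Given $d$, Lemma 7 applied to line 4 shows that line 5 misses $p$ with probability at most
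$$\prod_i\big(1-(1-\alpha)q_i\big)^{d_i}.$$
By Lemma 7 applied to line 3, the expectation of this product is at most
$$\exp\Big(-(1-\alpha)\sum_iz^t_iq_i\Big)\le e^{-x'(p)}.$$
Line 6 independently misses $p$ with probability $(1-x''(p)/(\alpha b))^{\alpha b}\le e^{-x''(p)}$. Hence $\mathbb Ef(S)\ge\Phi(x)$, and Lemma 6 gives the coverage guarantee.

Each coordinate of $\tilde z$ takes $O(rb/\varepsilon)$ values. Each score takes at most $R+1=O(b/\varepsilon)$ values, since $\alpha\ge1/b$. This gives the message size.

Finally, (3) says that the Frank–Wolfe duality gap of $\Phi$ over the polytope of Step 2 is at most $\varepsilon G/8$. The Frank–Wolfe method reaches gap $\zeta$ within $O(\Gamma/\zeta)$ iterations, where $\Gamma$ bounds the absolute second derivative along differences of feasible points [14, Theorem 2]. For such a difference $y$, we have $|y(p)|\le b$ and $\sum_pw_p|y(p)|\le2bG$. So we may take $\Gamma=2b^2G$, and $O(b^2/\varepsilon)$ iterations suffice. Each iteration only needs the best cell of every district. ∎

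*Proof of Theorem 4.* Take an instance of Fact 1 with $\delta=\varepsilon/2$. The demand points are two copies of $\Omega$, with uniform weights of total $\eta$ and $1-\eta$. For each $E\in\mathcal E$, district 1 has a cell covering $E$ in the first copy, and district 2 has a cell covering $E$ in both copies. Let $b=k$ and $K=\{(k,0)\}$.

In the YES case, $\mathrm{OPT}=1$ and $F_K=\eta$. The assumed protocol then has expected coverage at least
$$1-e^{-\alpha}+\eta(e^{-\alpha}-e^{-1})+\varepsilon.$$

In the NO case, a set satisfying (1) has at most $k$ cells, of which at most $\alpha k$ lie in district 2. Its coverage is at most
$$\eta(1-e^{-1})+(1-\eta)(1-e^{-\alpha})+\delta=1-e^{-\alpha}+\eta(e^{-\alpha}-e^{-1})+\varepsilon/2.$$

Running the protocol repeatedly, and scoring invalid outputs as zero, distinguishes the two cases in randomized polynomial time. ∎
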